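# Optimal Matrix Factorization for Private Range Queries in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix mechanism for an arbitrary list of $m$ range queries on a histogram with $n$ bins. The best Gaussian noise for such a workload solves a semidefinite program, but known solvers manipulate dense $n\times n$ matrices, and known fast mechanisms can lose a factor that grows with $n$. We show that a factorization within a factor $1+\alpha$ of the optimal MaxSE or MeanSE can be found, and its noise sampled, in time $\widetilde O((n+m)/\alpha^4)$. The result allows weights on queries and bins, and it covers hierarchical counts on every tree. The algorithm attaches an artificial learning rate schedule to the bins, tunes it, and draws the noise from electrical networks whose resistances are set by the schedule. We also prove that a combination of a few hierarchical histograms is within an absolute constant of optimal on every range workload.

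## 1 Introduction

A range query counts the records that fall in an interval. Cumulative counts, sliding windows and counts over a geographic hierarchy are all lists of range queries. Binary trees and wavelets [3, 4, 5] answer every such list privately with error $O(\log n)$, but a particular list may admit much smaller error.

The *matrix mechanism* [2] was introduced to fit the noise to the given list, called the workload. With Gaussian noise, the best factorization solves a semidefinite program. On large datasets its mean squared error is optimal among all private mechanisms, up to a factor depending on the privacy parameters [17]. The obstacle is its cost. The solvers in [7, 9, 10] work with dense $n\times n$ matrices, and faster methods restrict the search space and give up optimality [6, 8].

Recent work has removed this obstacle for very regular workloads. Optimal factorizations are known for marginals [11, 12] and for counts on complete trees [13]. For prefix sums, the best factorization is understood up to lower-order terms [14, 15]. For irregular trees, heavy-path methods give worst-case upper bounds [16]. To our knowledge, it was open whether the optimum for a general range workload can be approximated in nearly linear time, even within a constant factor.

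We take the weighted prefix-sum workload from the work of Kalinin and Andersson [1] on private training. They model a learning rate schedule $\chi$ by the workload $A_\chi=A_1\,\mathrm{diag}(\chi)$, where $A_1$ is the prefix-sum matrix, and they show that a square root adapted to $\chi$ can beat one that ignores it. In their setting the schedule is given. The dual weights on the bins of a range workload have the same form, so we call them a schedule, compute a factorization adapted to it, and raise the schedule on the bins whose sensitivity is too large.

**Contributions:**

- We compute a $(1+\alpha)$-optimal factorization of any weighted range workload in nearly linear time, for both MaxSE and MeanSE. The mechanism releases one noisy histogram, so its answers are consistent.
- For hierarchical counts on an arbitrary tree, the algorithm is deterministic and faster.
- We show that hierarchical histograms adapted to a schedule are optimal up to an absolute constant on every range workload. Tuning the noise on the standard binary tree does not achieve this.
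- We determine, up to a constant, the worst-case MaxSE for hierarchies of a given size and height.

## 2 Background

The data is a histogram $x\in\mathbb R^n$. Neighboring histograms differ by at most $1$ in one coordinate. Given a workload $W\in\mathbb R^{m\times n}$ and a factorization $W=BC$, the matrix mechanism releases
$$Wx+\sigma_{\varepsilon,\delta}\,\varsigma\,Bg,\qquad \varsigma\ge\|C\|_{1\to2}.$$
Here $g$ is a standard Gaussian vector, $\|C\|_{1\to2}$ is the largest column norm, and $\sigma_{\varepsilon,\delta}$ is the noise multiplier of the Gaussian mechanism. The release is $(\varepsilon,\delta)$-differentially private. As in [1], we measure the error by
$$\mathrm{MaxSE}(B,C)=\|B\|_{2\to\infty}\|C\|_{1\to2},\qquad \mathrm{MeanSE}(B,C)=\tfrac1{\sqrt m}\|B\|_F\|C\|_{1\to2},$$
where $\|B\|_{2\to\infty}$ is the largest row norm. The optimal values are $\gamma_2(W)$ and $\gamma_F(W)$.

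We call $r_e=\|B_{e,:}\|^2$ the *load* of query $e$, and $s_j=\|C_{:,j}\|^2$ the load of bin $j$. Write $D_v=\mathrm{diag}(v)$. For positive vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$, let
$$\phi(p,q)=\|D_p^{1/2}WD_q^{1/2}\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The inequality $\|XY\|_*\le\|X\|_F\|Y\|_F$ is attained by the singular value decomposition, so
$$\phi(p,q)^2=\min_{BC=W}\ \langle p,r\rangle\langle q,s\rangle. \tag{1}$$
For probability vectors, this gives $\phi(p,q)\le\gamma_2(W)$. If $p$ is uniform, it gives $\phi(p,q)\le\gamma_F(W)$. Moreover, $\gamma_2(W)$ equals the supremum of $\phi$ over positive probability vectors [18, Theorem 9].

A **weighted range workload** consists of $m$ nonempty integer intervals $e=(a_e,b_e]\subseteq\{1,\dots,n\}$ and weights $\omega_e,\chi_j\in[1/\Delta,1]$. Its matrix is
$$W_{ej}=\omega_e\,\chi_j\,\mathbf 1[j\in e].$$
The weights $\omega$ express accuracy targets for the queries. The weights $\chi$ express learning rates or unequal privacy budgets. The workload is *unweighted* if all weights equal $1$, and *laminar* if any two intervals are nested or disjoint. Subtree counts in a rooted tree form a laminar workload when the bins are listed in depth-first order.

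Running times count exact real operations and Gaussian samples. The notation $\widetilde O$ hides powers of $\log(nm\Delta/(\alpha\beta))$, where $\alpha$ is the accuracy and $\beta$ the failure probability.

## 3 Method

Define $E\in\mathbb R^{m\times n}$ by $(Ey)_e=y_{b_e}-y_{a_e}$, with $y_0=0$. Then $W=D_\omega EA_\chi$. Putting weights $q$ on the bins replaces the schedule $\chi$ by $\tilde\chi_j=\chi_j\sqrt{q_j}$:
$$M:=D_p^{1/2}WD_q^{1/2}=D_p^{1/2}D_\omega E\,A_{\tilde\chi},\qquad H:=M^\top M.$$
We may assume that every single bin is also a query (Lemma 7), so $H$ is invertible.

**The schedule-aware square root.** Put
$$G(p,q)=D_q^{1/2}H^{-1/2}D_q^{1/2},\qquad B=WG^{1/2},\qquad C=G^{-1/2}.$$
This factorization adds noise of covariance $G$ to the histogram. Its loads satisfy
$$p_e\,r_e(p,q)=(MH^{-1/2}M^\top)_{ee},\qquad q_j\,s_j(p,q)=(H^{1/2})_{jj}. \tag{2}$$
Hence $\langle p,r\rangle=\langle q,s\rangle=\operatorname{tr}H^{1/2}=\phi(p,q)$, and the factorization attains (1). The formula is known [9, 19], but the matrices in it are dense.

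**The schedule as an electrical network.** The inverse of $A_{\tilde\chi}$ is the weighted incidence matrix of a path. For $t>0$, let
$$U_t=\begin{pmatrix}tA_{\tilde\chi}^{-1}\\ D_p^{1/2}D_\omega E\end{pmatrix},\qquad L_t=U_t^\top U_t.$$
Then $L_t$ is the Laplacian of a graph on $\{0,\dots,n\}$, with the row and column of vertex $0$ deleted. Bin $j$ is the edge $\{j-1,j\}$, with resistance $\tilde\chi_j^2/t^2$. Query $e$ is the edge $\{a_e,b_e\}$, with resistance $1/(p_e\omega_e^2)$. We have
$$U_tA_{\tilde\chi}=\begin{pmatrix}tI\\M\end{pmatrix},\qquad\text{so}\qquad L_t^{-1}=A_{\tilde\chi}(t^2I+H)^{-1}A_{\tilde\chi}^\top. \tag{3}$$
Since $\frac2\pi\int_0^\infty(t^2+\lambda^2)^{-1}dt=1/\lambda$, it follows that
$$A_\chi\,G(p,q)\,A_\chi^\top=\frac2\pi\int_0^\infty L_t^{-1}\,dt.$$
Thus the variance of a query is an integral of effective resistances in a graph with $n+m$ edges. A few values of $t$ suffice to approximate it.

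**Learning the schedule.** For a probability vector $y\in\mathbb R^d$ and positive loads $\ell$, define
$$\mathrm{Update}(y,\ell)_i=(1-\alpha)\frac{y_i\ell_i}{\langle y,\ell\rangle}+\frac\alpha d.$$
Below, $\hat r$ and $\hat s$ are the estimates of the loads (2) provided by Lemma 12.

> **Algorithm 1: Matrix factorization with a learned schedule**
>
> Let $N=\lceil\alpha^{-1}\log(n+m)\rceil$, and let $q^1$ be uniform. For $k=1,\dots,N$:
>
> 1. For MeanSE, let $p^k$ be uniform. For MaxSE, start from the uniform vector $p^{k,1}$, set $p^{k,i+1}=\mathrm{Update}(p^{k,i},\hat r(p^{k,i},q^k))$ for $i=1,\dots,N$, and let $p^k=\frac1N\sum_{i=1}^Np^{k,i}$.
> 2. Set $q^{k+1}=\mathrm{Update}(q^k,\hat s(p^k,q^k))$.
>
> Return a sampler for Gaussian noise with covariance approximately $\frac1N\sum_{k=1}^NG(p^k,q^k)$.

Several ingredients come from earlier work. Without smoothing, the update of $q$ is the normalized fixed-point map of Denisov et al. [9]. Its analysis by averaging follows the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang [20]. We estimate resistances as Spielman and Srivastava do [21]. Sampling with Laplacian solvers appears in [24], and a quadrature for the square root is used for private prefix sums in [23].

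## 4 Results

Our main theorem shows that Algorithm 1 is nearly optimal on every instance.

**Theorem 1.** *Let $W$ be a weighted range workload and let $\alpha,\beta\in(0,1/3)$. In expected time $\widetilde O((n+m)/\alpha^4)$, one can compute a number $\varsigma$ and a sampler for a centered Gaussian vector with covariance $\widetilde G$ such that the following holds with probability at least $1-\beta$. The factorization $B=W\widetilde G^{1/2}$, $C=\widetilde G^{-1/2}$ satisfies $\|C\|_{1\to2}\le\varsigma$ and*
$$\mathrm{MaxSE}(B,C)\le\|B\|_{2\to\infty}\,\varsigma\le(1+\alpha)\,\gamma_2(W).$$
*The same holds for MeanSE and $\gamma_F(W)$ in expected time $\widetilde O((n+m)/\alpha^3)$. In both cases, one sample takes expected time $\widetilde O((n+m)/\alpha)$.*

The mechanism draws one sample $z$ and releases the histogram $x+\sigma_{\varepsilon,\delta}\varsigma z$. The preprocessing does not read the data, so the whole procedure is $(\varepsilon,\delta+\beta)$-differentially private. For hierarchies there is no failure probability.

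**Corollary 2.** *For laminar workloads, the preprocessing in Theorem 1 can be made deterministic. It then takes time $\widetilde O((n+m)/\alpha^2)$ for MaxSE and $\widetilde O((n+m)/\alpha)$ for MeanSE.*

Up to the factor $1+\alpha$, this extends the optimality known for complete trees [13] to all trees and all weights. Prefix intervals are nested, so the corollary also covers $A_\chi$ for every schedule under single participation, including warm-up and cyclic schedules. No scalable method for its optimal MaxSE was available in [1].

**Table 1.** Factorizations for range workloads.

| Method | Workloads | Ratio to the optimum | Cost |
|---|---|---|---|
| Dense solvers [7, 9, 10] | all | $1$ in the limit | $\Omega(n^2)$ memory |
| Binary tree, wavelets [3, 4, 5] | unweighted ranges | $O(\log n)$ | nearly linear |
| Binary tree with tuned noise, as in [6] | ranges | $\Omega(\sqrt{\log n})$ in the worst case (Proposition 5) | depends on the tuning |
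| Closed forms [13, 14] | complete trees; prefix sums | $1$; $1+o(1)$ | explicit |
| Theorem 1 | weighted ranges | $1+\alpha$ | $\widetilde O((n+m)/\alpha^4)$ |
| Theorem 4 | weighted ranges | $O(1)$ | $\widetilde O(n+m)$, deterministic |

### 4.1 Hierarchical histograms

A *hierarchical histogram* adds independent noise to the counts of a laminar family of intervals, and answers each query by summing disjoint members of the family. We now ask how much is lost by using mechanisms of this simple form.

Fix an unweighted workload and positive vectors $p,q$. Lay the bins out on $[0,\|q\|_1)$ as consecutive half-open segments $\Omega_j$ of length $q_j$, and put $\Omega_e=\bigcup_{j\in e}\Omega_j$. The *cells* are the half-open intervals obtained by repeatedly cutting $[0,\|q\|_1)$ into four equal parts. Let $\mathcal D_e$ be the set of maximal cells contained in $\Omega_e$. Define
$$p_I=\sum_{e:\,I\in\mathcal D_e}p_e,\qquad \Phi(p,q)=\sum_{\text{cells }I}\sqrt{|I|\,p_I}.$$

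**Theorem 3.** *For every unweighted range workload and all positive $p,q$,*
$$\tfrac1{700}\,\Phi(p,q)\le\phi(p,q)\le3\,\Phi(p,q).$$

The upper bound comes from one hierarchical histogram, whose tree is built like a Gilbert–Moore code [26]. The main content is the lower bound, which applies to all real factorizations. Hampapuram and Fredman [27] proved a result in a similar spirit for the running time of weighted partial-sum data structures.

**Theorem 4.** *For every weighted range workload, a deterministic algorithm running in time $\widetilde O(n+m)$ finds a factorization with nonnegative entries and*
$$\mathrm{MaxSE}(B,C)=O(\gamma_2(W)),$$
*where the constant is absolute. It is a stack of $O(\log^2(n+m))$ hierarchical histograms with rescaled bins and queries. For MeanSE and $\gamma_F(W)$, the same holds with $O(\log(n+m))$ histograms.*

The weights make this a pointwise guarantee. Given any factorization with positive loads $r,s$, apply the theorem with $\omega\propto r^{-1/2}$ and $\chi\propto s^{-1/2}$. The result matches that factorization within a constant on every query and every bin at once.

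The standard binary tree does not have this property, even with optimal noise levels and optimal post-processing.

**Proposition 5.** *Let $n=2^k\ge4$, and let $W$ consist of the single query $(0,\lfloor n/3\rfloor]$, so that $\gamma_2(W)=1$. If $W=BC$ and every row of $C$ is a multiple of the indicator of a dyadic interval, then $\mathrm{MaxSE}(B,C)\ge\sqrt{k-1}/4$.*

Finally, say that a workload has *overlap* $h$ if every bin lies in at most $h$ queries. For a hierarchy, the overlap is the height.

**Corollary 6.** *Let $4\log_2n\le h\le n$. The largest value of $\gamma_2(W)$ over unweighted range workloads with $n$ bins and overlap $h$ is*
$$\Theta\!\left(\sqrt{\log n\cdot\log\frac h{\log n}}\right).$$
*The lower bound is attained by a hierarchy.*

For comparison, independent noise gives $\sqrt h$, the binary tree gives $O(\log n)$, and the heavy-path method of [16] gives $O(\sqrt{\log n}\,\log h)$ in this metric.

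## 5 Conclusion and Future Directions

We have shown that the optimal Gaussian matrix mechanism for any list of range queries can be approximated to any fixed accuracy in nearly linear time. Both of our constructions learn weights of the same form as the diagonal schedule of [1].

The results are theoretical. We have not implemented the algorithms or optimized their constants, and the running time is polynomial in $1/\alpha$. Our arguments do not cover Laplace noise, repeated participation with a separation constraint, or arbitrary lists of rectangles in two dimensions.

## A Range workloads: Reweighting and averaging

We write $\mathrm{HM}_k(\ell^k)=N/\sum_{k=1}^N(1/\ell^k)$ for the harmonic mean.

**Lemma 7.** *It suffices to prove Theorem 1, Corollary 2 and Theorem 4 for workloads that contain every single bin as a query.*

*Proof.* The quantities $\min\|B\|_{2\to\infty}\|C\|_{1\to2}$ and $\min\|B\|_F\|C\|_{1\to2}$ are subadditive in $W$. To see this, rescale each of two factorizations so that its two norms agree, and stack them. Both quantities are at least the largest entry of $W$, and hence at least $\Delta^{-2}$.

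Append the $n$ single-bin queries with weight $\omega_0=\alpha/(\sqrt n\Delta^2)$. The new block has the factorization $\omega_0D_\chi\cdot I$, which costs at most $\alpha\Delta^{-2}$ in either quantity. So both optima grow by a factor of at most $1+\alpha$. Deleting the new rows of $B$ afterwards cannot increase either norm of $B$. Laminarity is preserved, and $\Delta$ grows polynomially. ∎

**Lemma 8.** *Let $\alpha\le1/2$ and $N\ge\alpha^{-1}\log d$. Let $y^1\in\mathbb R^d$ be uniform and $y^{k+1}=\mathrm{Update}(y^k,\ell^k)$. If $\langle y^k,\ell^k\rangle\le\Gamma$ for all $k\le N$, then $\mathrm{HM}_k(\ell_i^k)\le e^{3\alpha}\Gamma$ for every $i$.*

*Proof.* We have
$$1\ge y_i^{N+1}\ge\frac1d\prod_{k=1}^N\frac{(1-\alpha)\ell_i^k}\Gamma.$$
The geometric mean of the $\ell_i^k$ is therefore at most $d^{1/N}\Gamma/(1-\alpha)\le e^{3\alpha}\Gamma$. The harmonic mean is no larger. ∎

The lemma needs no upper bound on individual loads. In return it does not control their arithmetic mean, so we must combine factorizations in a way that produces harmonic means.

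**Lemma 9.**

*(a) For positive definite $Y_1,\dots,Y_N$ and $v\ne0$,*
$$v^\top\Big(\tfrac1N\sum_kY_k\Big)^{-1}v\le\mathrm{HM}_k\big(v^\top Y_k^{-1}v\big).$$

*(b) Let $W=B_kC_k$ have positive loads $r^k,s^k$ for $k\le N$. Nonnegative diagonal rescaling and stacking give a factorization with loads $\mathrm{HM}_k(r_e^k)$ and $\frac1N\sum_ks_j^k$. They also give one with loads $\frac1N\sum_kr_e^k$ and $\mathrm{HM}_k(s_j^k)$.*

*Proof.* (a) The function $1/(v^\top Y^{-1}v)=\min\{y^\top Yy:\langle v,y\rangle=1\}$ is concave in $Y$.

(b) Let $\Theta_k$ be diagonal, with $(\Theta_k)_{ee}$ proportional to $1/r_e^k$ and $\sum_k\Theta_k=I$. Place the matrices $\sqrt N\,\Theta_kB_k$ side by side to form $B$, and stack the matrices $C_k/\sqrt N$ to form $C$. Then $BC=W$ and $s_j=\frac1N\sum_ks_j^k$, while
$$r_e=N\sum_k(\Theta_k)_{ee}^2\,r_e^k=\mathrm{HM}_k(r_e^k).$$
Applying this to $W^\top$ gives the second claim. ∎

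## B Range workloads: Schedule-aware square root

In this section $\alpha<1/3$, and $p,q$ are probability vectors with $p_e\ge\alpha/m$ and $q_j\ge\alpha/n$. All vectors in Algorithm 1 satisfy these bounds. Every nonzero entry of $M$ is then at least $\mu:=\alpha/(\Delta^2\sqrt{mn})$, and $\|M\|_F\le1$. Since every bin is a query,
$$\mu^2I\preceq H\preceq I. \tag{4}$$

**Lemma 10.** *For $\eta\in(0,1/3)$, there are $O(\log\frac1\eta\log\frac1{\eta\mu})$ explicit pairs $t_i\in(0,6/\eta]$ and $c_i>0$ such that*
$$\Big|\lambda\sum_i\frac{c_i}{t_i^2+\lambda^2}-1\Big|\le\eta\qquad\text{for all }\lambda\in[\mu,1].$$

*Proof.* Let $\tau=1/\log(1/\eta)\le1$, and put $t_i=e^{i\tau}$ and $c_i=2\tau t_i/\pi$ for $i\in\mathbb Z$. The Fourier transform of $\operatorname{sech}$ at $\theta$ is $\pi\operatorname{sech}(\pi\theta/2)$. Poisson summation gives
$$\lambda\sum_{i\in\mathbb Z}\frac{c_i}{t_i^2+\lambda^2}=\frac\tau\pi\sum_{i\in\mathbb Z}\operatorname{sech}(i\tau-\log\lambda)=1+2\sum_{k\ge1}\operatorname{sech}\Big(\frac{\pi^2k}\tau\Big)\cos\frac{2\pi k\log\lambda}\tau.$$
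The last term has absolute value at most $4\sum_{k\ge1}\eta^{\pi^2k}\le\eta/2$.

Keep only the indices with $t_i\in[\eta\mu/6,\,6/\eta]$. Every discarded index has $|i\tau-\log\lambda|>\log(6/\eta)$. Since $\operatorname{sech}y\le2e^{-|y|}$, the discarded terms sum to at most $\frac{4\tau}{\pi(1-e^{-\tau})}\cdot\frac\eta6\le\frac\eta2$. ∎

We use the following standard form of nearly linear Laplacian solving. It consists of the approximate Cholesky factorization of [22], followed by a fixed number of preconditioned Richardson steps.

**Lemma 11** ([22])**.** *Let $L$ be the Laplacian of a connected graph with $k$ positively weighted edges, with one row and the corresponding column deleted. Let $\xi,\beta\in(0,1/2)$. A randomized algorithm constructs a symmetric linear operator $Z$ such that, with probability at least $1-\beta$,*
$$(1-\xi)L^{-1}\preceq Z\preceq(1+\xi)L^{-1}.$$
*The construction and each application of $Z$ take expected time $k\,\mathrm{polylog}(k/\beta)\log(1/\xi)$.*

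Because $Z$ is linear, the noise produced below is exactly Gaussian.

**Lemma 12.** *With probability at least $1-\beta$, one can do the following.*

*(a) In expected time $\widetilde O((n+m)/\alpha^2)$, compute estimates of the loads (2) with $r\le\hat r\le e^\alpha r$ and $s\le\hat s\le e^\alpha s$ entrywise.*

*(b) In expected time $\widetilde O(n+m)$, sample a centered Gaussian vector whose covariance lies between $e^{-\alpha}G(p,q)$ and $e^\alpha G(p,q)$.*

*Proof.* Apply Lemma 10 with $\eta=\alpha/20$.

(a) Let $\Pi_t=U_tL_t^{-1}U_t^\top$. This is an orthogonal projection, with coordinates indexed by bins and queries. By (3),
$$(\Pi_t)_{ee}=\big(M(t^2I+H)^{-1}M^\top\big)_{ee},\qquad (I-\Pi_t)_{jj}=\big(H(t^2I+H)^{-1}\big)_{jj}. \tag{5}$$
Applying Lemma 10 to the eigenvalues of $H^{1/2}$ and using (2), we obtain
$$\sum_ic_i(\Pi_{t_i})_{ee}=(1\pm\eta)\,p_er_e,\qquad \sum_ic_i(I-\Pi_{t_i})_{jj}=(1\pm\eta)\,q_js_j.$$
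All summands are positive, so it suffices to estimate each with small relative error.

Fix $t=t_i$. The numbers in (5) are the squared norms of rows of the projections $\Pi_t$ and $I-\Pi_t$. By (4), and since every row of $M$ has norm at least $\mu$, they are at least $\mu^2/(1+t^2)$. Take $Z_i$ from Lemma 11 with $\xi=\eta\mu/\sqrt{1+t^2}$, and put $\widetilde\Pi=U_tZ_iU_t^\top$. Then $\|\widetilde\Pi-\Pi_t\|\le\xi$. Replacing $\Pi_t$ by $\widetilde\Pi$ therefore changes each of these row norms by a factor $1\pm\eta$.

For a fixed vector $v$ and independent standard Gaussian vectors $g_1,\dots,g_k$, the mean of $\langle v,g_l\rangle^2$ is $(1\pm\eta)\|v\|^2$, except with probability $2e^{-k\eta^2/8}$. Computing $\widetilde\Pi g_l$ and $g_l-\widetilde\Pi g_l$ for $k=\widetilde O(\alpha^{-2})$ vectors thus estimates all the squared row norms at once. The total relative error $(1\pm\eta)^4$ lies within $e^{\pm\alpha/2}$. Multiplying the estimates by $e^{\alpha/2}$ proves (a).

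(b) With fresh standard Gaussian vectors $g_i$, output
$$z=A_\chi^{-1}\sum_i\sqrt{c_i}\,Z_iU_{t_i}^\top g_i.$$
Its covariance is $\sum_ic_iA_\chi^{-1}Z_iL_{t_i}Z_iA_\chi^{-\top}$. The eigenvalues of $L_{t_i}^{1/2}Z_iL_{t_i}^{1/2}$ lie in $[1-\eta,1+\eta]$. Hence $Z_iL_{t_i}Z_i$ lies between $(1-\eta)^2L_{t_i}^{-1}$ and $(1+\eta)^2L_{t_i}^{-1}$. By (3) and Lemma 10, the covariance lies between $(1-\eta)^3G$ and $(1+\eta)^3G$. ∎

*Proof of Theorem 1.* Run Algorithm 1. Each call to Lemma 12 uses fresh randomness and failure probability $\beta/(3N^2)$. There are at most $3N^2$ calls, and we condition on all of them succeeding. Let $w_e^\top$ be row $e$ of $W$. Write $G_k=G(p^k,q^k)$ and $\bar G=\frac1N\sum_kG_k$.

**MaxSE.** Put $\gamma=\gamma_2(W)$. By (1) and (2), every call satisfies $\langle p,\hat r\rangle\le e^\alpha\gamma$ and $\langle q,\hat s\rangle\le e^\alpha\gamma$.

For fixed $q$, the matrix $H$ is linear in $p$. The square root is operator concave, so $G(p,q)^{-1}=D_q^{-1/2}H^{1/2}D_q^{-1/2}$ is concave in $p$. Therefore
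$$G_k^{-1}\succeq\frac1N\sum_{i=1}^NG(p^{k,i},q^k)^{-1}.$$
Lemma 9(a) and Lemma 8, applied to the inner loop, give
$$w_e^\top G_kw_e\le\mathrm{HM}_i\big(r_e(p^{k,i},q^k)\big)\le e^{4\alpha}\gamma.$$
Averaging over $k$ gives $w_e^\top\bar Gw_e\le e^{4\alpha}\gamma$. The same two lemmas, applied to the outer loop, give
$$(\bar G^{-1})_{jj}\le\mathrm{HM}_k\big(\hat s_j(p^k,q^k)\big)\le e^{4\alpha}\gamma. \tag{6}$$

Draw independent vectors $z_k$ from Lemma 12(b), one for each $G_k$, and output $N^{-1/2}\sum_kz_k$. Its covariance $\widetilde G$ lies between $e^{-\alpha}\bar G$ and $e^\alpha\bar G$. Set
$$\varsigma^2=e^\alpha\max_j\mathrm{HM}_k\big(\hat s_j(p^k,q^k)\big).$$
Then $\|C\|_{1\to2}^2\le\varsigma^2\le e^{5\alpha}\gamma$ and $\|B\|_{2\to\infty}^2\le e^{5\alpha}\gamma$.

**MeanSE.** Put $\gamma=\gamma_F(W)$. Now $p^k$ is uniform, so $\phi(p^k,q^k)\le\gamma$, and (6) holds as before. Also $\frac1m\sum_ew_e^\top G_kw_e=\phi(p^k,q^k)\le\gamma$. Averaging over $k$ gives $\frac1m\|B\|_F^2\le e^\alpha\gamma$.

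In both cases, dividing $\alpha$ by an absolute constant yields the factor $1+\alpha$. The algorithm makes $O(N^2)$ calls to Lemma 12(a) for MaxSE and $N$ calls for MeanSE. One sample uses $N$ calls to Lemma 12(b). This gives the stated running times. ∎

*Proof of Corollary 2.* Draw the vertices $0,\dots,n$ on a circle. For a laminar workload no two edges cross, so the graph is outerplanar. After merging parallel edges, an outerplanar graph has a vertex with at most two neighbors. Eliminating that vertex leaves a minor, which is again outerplanar.

In the resulting elimination order, $L_t$ has a Cholesky factor with at most three nonzero entries per column. It is computed in linear time and gives exact solves. The recurrence of [25] computes all entries of $L_t^{-1}$ on the pattern of the factor, in time proportional to the sum of the squared column counts. This is $O(n)$. These entries determine the diagonal of $\Pi_t$. So Lemma 12(a) holds deterministically in time $\widetilde O(n+m)$, and Lemma 12(b) holds with $Z_i=L_{t_i}^{-1}$. ∎

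## C Hierarchical histograms: Matching bounds

We use the notation of Section 4.1. The parent of a cell in $\mathcal D_e$ has an endpoint of $\Omega_e$ in its interior. There are at most two such parents of each length, so $\mathcal D_e$ has at most six cells of each length. Let $S_I$ be the set of bins $j$ for which the midpoint of $\Omega_j$ lies in $I$. For a set of bins or queries, $q(\cdot)$ and $p(\cdot)$ denote its total weight.

**Lemma 13.** *For an unweighted workload, there is a hierarchical histogram with*
$$\langle p,r\rangle=\langle q,s\rangle\le\sum_I\sqrt{q(S_I)\,p_I}\le3\,\Phi(p,q).$$
*It can be built in time $O((n+m)\log(2\|q\|_1/\min_jq_j))$.*

*Proof.* The midpoint of $\Omega_j$ lies in the interior of $\Omega_e$ if $j\in e$, and outside $\Omega_e$ otherwise. So the nonempty sets $S_I$ with $I\in\mathcal D_e$ partition $e$.

Let $I\in\mathcal D_e$ and $j\in S_I$. We claim that
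$$q_j<8|I|. \tag{7}$$
This is clear if $I$ is the root. Otherwise the parent of $I$ contains the midpoint of $\Omega_j$ and is not contained in $\Omega_j$, so $4|I|>q_j/2$. The extreme midpoints in $I$ are less than $|I|$ apart, so (7) gives $q(S_I)\le9|I|$.

For each distinct nonempty set $S$ used in these partitions, let $p_S$ be the total weight of the queries using it. Measure $S$ with noise of variance $v_S=\sqrt{q(S)/p_S}$. Then $r_e$ is the sum of $v_S$ over the parts of $e$, and $s_j=\sum_{S\ni j}1/v_S$. Hence
$$\langle p,r\rangle=\langle q,s\rangle=\sum_S\sqrt{q(S)\,p_S}\le\sum_I\sqrt{q(S_I)\,p_I}\le3\,\Phi(p,q).$$
By (7), only logarithmically many cell lengths occur. Each length takes time $O(n+m)$. ∎

**Lemma 14.** *Every factorization of an unweighted range workload satisfies $\Phi(p,q)\le700R$, where $R=\sqrt{\langle p,r\rangle\langle q,s\rangle}$.*

*Proof.* Let $u_e$ be the rows of $B$ and $c_j$ the columns of $C$. Let $\bar c_I$ be the average over $I$ of the function equal to $c_j$ on $\Omega_j$. Since $BC=W$,
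$$\langle u_e,\bar c_I\rangle=|I\cap\Omega_e|/|I|. \tag{8}$$
Write $I'$ for the parent of $I$ and $I''$ for its grandparent. We set $\bar c=0$ on ancestors that do not exist. Orthogonality of martingale differences gives
$$\sum_I|I|\,\|\bar c_I-\bar c_{I'}\|^2\le\langle q,s\rangle. \tag{9}$$

The *anchor* of a query $e$ is the leftmost of the longest cells in $\mathcal D_e$. Let $\mathcal G_K$ be the set of queries with anchor $K$. An interval of length $8|K|$ contains a cell of length $4|K|$, so
$$|K|\le|\Omega_e|<8|K|\qquad(e\in\mathcal G_K). \tag{10}$$

**Bounding the anchors.** Let $\Phi_0=\sum_K\sqrt{|K|\,p(\mathcal G_K)}$. By (8) and (10), every $e\in\mathcal G_K$ satisfies $\langle u_e,\bar c_K-\bar c_{K''}\rangle\ge1/2$. Therefore
$$p(\mathcal G_K)\le4\,\|\bar c_K-\bar c_{K''}\|^2\sum_{e\in\mathcal G_K}p_er_e.$$
Splitting the difference at $\bar c_{K'}$ and using (9) gives $\sum_K|K|\,\|\bar c_K-\bar c_{K''}\|^2\le4\langle q,s\rangle$. By Cauchy–Schwarz,
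$$\Phi_0\le4R. \tag{11}$$

**Reducing to endpoints.** For $|I|\le|K|$, let $\mathcal G_{K,I}$ be the set of $e\in\mathcal G_K$ for which the right endpoint of $\Omega_e$ lies in $I$. Put
$$y_{K,I}=\sqrt{|I|\,p(\mathcal G_{K,I})},\qquad \Phi_+=\sum_I\Big(\sum_{K:\,|K|\ge|I|}y_{K,I}^2\Big)^{1/2}.$$
Define $\Phi_-$ in the same way with left endpoints.

Let $e\in\mathcal G_K$. A cell of $\mathcal D_e$ of length $|K|$ is one of the six consecutive cells starting at $K$. A shorter cell has a parent of length at most $|K|$ that contains an endpoint of $\Omega_e$. Each parent has four children, each of a quarter of its length. Subadditivity of the square root now gives
$$\Phi\le6\Phi_0+2\Phi_++2\Phi_-. \tag{12}$$

We bound $\Phi_+$. Call a pair $(K,I)$ with $\mathcal G_{K,I}\ne\emptyset$ *balanced* if $p(\mathcal G_{K,J})\ge p(\mathcal G_{K,I})/100$ for all four children $J$ of $I$.

**Bounding the unbalanced pairs.** By Cauchy–Schwarz, the children of any cell satisfy $\sum_Jy_{K,J}\le y_{K,I}$. For an unbalanced pair, we have the stronger bound
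$$\sum_Jy_{K,J}\le\frac{\sqrt3+1/10}2\,y_{K,I}\le\frac{11}{12}\,y_{K,I}.$$
Fix $K$ and telescope these inequalities over the levels. By (10), the right endpoints of the queries in $\mathcal G_K$ lie in at most seven cells of length $|K|$. Hence
$$\sum_{I:\,(K,I)\text{ unbalanced}}y_{K,I}\le12\sum_{|I|=|K|}y_{K,I}\le12\sqrt7\,\sqrt{|K|\,p(\mathcal G_K)}.$$
The unbalanced pairs therefore contribute at most $32\Phi_0$ to $\Phi_+$.

**Bounding the balanced pairs.** Let $\bar u_{K,I}$ be the $p$-weighted mean of the rows $u_e$ over $\mathcal G_{K,I}$. Summing over the children $J$ of $I$, and omitting empty groups in the first sum, put
$$\mathcal B_{K,I}=\sum_Jp(\mathcal G_{K,J})\,\|\bar u_{K,J}-\bar u_{K,I}\|^2,\qquad \mathcal C_I=\sum_J|J|\,\|\bar c_J-\bar c_I\|^2.$$
For fixed $K$, the groups $\mathcal G_{K,I}$ form successively finer partitions. Orthogonality gives $\sum_I\mathcal B_{K,I}\le\sum_{e\in\mathcal G_K}p_er_e$. Together with (9), this yields
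$$\sum_{K,I}\mathcal B_{K,I}\le\langle p,r\rangle,\qquad \sum_I\mathcal C_I\le\langle q,s\rangle.$$

Let $(K,I)$ be balanced, with children $J_1,J_2,J_3,J_4$ from left to right. Every query in $\mathcal G_{K,I}$ has length at least $|I|$, so it starts at or before the left end of $I$. A query ending in $J_4$ covers both $J_1$ and $J_3$. A query ending in $J_2$ covers $J_1$ and misses $J_3$. By (8),
$$\langle\bar u_{K,J_4}-\bar u_{K,J_2},\ \bar c_{J_3}-\bar c_{J_1}\rangle=1.$$
On the other hand,
$$\mathcal B_{K,I}\ge\frac{p(\mathcal G_{K,I})}{200}\,\|\bar u_{K,J_4}-\bar u_{K,J_2}\|^2,\qquad \mathcal C_I\ge\frac{|I|}8\,\|\bar c_{J_3}-\bar c_{J_1}\|^2.$$
Thus $y_{K,I}^2\le1600\,\mathcal B_{K,I}\,\mathcal C_I$. The balanced pairs contribute at most
$$40\sum_I\Big(\mathcal C_I\sum_K\mathcal B_{K,I}\Big)^{1/2}\le40R.$$

By (11), $\Phi_+\le32\Phi_0+40R\le168R$. The same bound holds for $\Phi_-$: compare the queries starting in $J_1$ and $J_3$ on the cells $J_2$ and $J_4$. Now (12) gives $\Phi\le24R+672R\le700R$. ∎

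*Proof of Theorem 3.* Combine (1) with Lemmas 13 and 14. ∎

*Proof of Theorem 4.* Let $p,q$ be positive probability vectors. Apply Lemma 13 to the unweighted workload with the vectors $(p_e\omega_e^2)_e$ and $(q_j\chi_j^2)_j$. Multiply the left factor by $D_\omega$ and the right factor by $D_\chi$. By Theorem 3, the resulting factorization of $W$ satisfies
$$\langle p,r\rangle=\langle q,s\rangle\le2100\,\phi(p,q)\le\Gamma:=2100\,\gamma_2(W).$$

Take $\alpha=1/2$ and $N=\lceil2\log(n+m)\rceil$. For fixed $q$, perform $N$ updates of $p$ with the loads of these factorizations, and combine them by the first construction in Lemma 9(b). By Lemma 8, the combination has $\max_er_e\le e^{3/2}\Gamma$ and $\langle q,s\rangle\le\Gamma$.

Now perform $N$ updates of $q$, each using the bin loads of such a combination. Combine the results by the second construction in Lemma 9(b). The query loads remain at most $e^{3/2}\Gamma$, and Lemma 8 gives the same bound for all bin loads. Hence $\mathrm{MaxSE}\le e^{3/2}\Gamma$.

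For MeanSE, keep $p$ uniform, omit the inner loop, and take $\Gamma=2100\,\gamma_F(W)$. All entries stay nonnegative. Since $q_j\ge1/(2n)$ throughout, each call to Lemma 13 takes time $\widetilde O(n+m)$. ∎

## D Hierarchical histograms: Specific workloads

*Proof of Proposition 5.* Normalize $\|C\|_{1\to2}=1$. Then $C^\top C=\sum_I\theta_I\mathbf 1_I\mathbf 1_I^\top$ over dyadic intervals $I$, with $0\le\theta_I\le1$. So $C^\top C\preceq Y:=\sum_I\mathbf 1_I\mathbf 1_I^\top$.

Write $W=w^\top$ and $B=u^\top$. For every $y$ we have $\langle w,y\rangle^2\le\|u\|^2\,y^\top Yy$. Taking $y=Y^{-1}w$ gives $\|u\|^2\ge w^\top Y^{-1}w$.

The unit Haar vector $\psi_I$ of a dyadic interval is an eigenvector of $Y$ with eigenvalue $|I|-1$. The $k$ binary digits of $\lfloor n/3\rfloor$ alternate. So for each of the $k-1$ lengths $4,8,\dots,n$, the query ends in the middle half of some dyadic interval $I$ of that length. For this interval, $\langle w,\psi_I\rangle^2\ge|I|/16$. Hence $w^\top Y^{-1}w\ge(k-1)/16$. ∎

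*Proof of Corollary 6.*

**Upper bound.** Let $p,q$ be positive probability vectors, and let $d\ge1$ be an integer. For a query $e$ with anchor $K$, call $I\in\mathcal D_e$ *coarse* if $|I|>4^{-d}|K|$, and *fine* otherwise. Split each $p_I$ accordingly in the bound $\phi\le\sum_I\sqrt{q(S_I)p_I}$, which follows from (1) and Lemma 13.

Each query has at most $6d$ coarse cells. By (7),
$$\sum_{I:\,p_I>0}q(S_I)\le\sum_jq_j\Big(1+\log_4\frac8{q_j}\Big)=O(\log n).$$
By Cauchy–Schwarz, the coarse part is $O(\sqrt{d\log n})$.

Since $q(S_I)\le9|I|$ and $\sum_e|\Omega_e|\le h$, the fine part is at most
$$3\sum_e\sqrt{p_e}\sum_{I\in\mathcal D_e\text{ fine}}\sqrt{|I|}=O(2^{-d})\sum_e\sqrt{p_e|\Omega_e|}=O(2^{-d}\sqrt h).$$
Take $d=\lceil\log_4(h/\log_2n)\rceil$ and use $\gamma_2=\sup\phi$.

**Lower bound.** Let $b=4^d$ be the largest power of $4$ with $b\le h/\log_2n$, and let $k=\lfloor\log_bn\rfloor\ge1$. Arrange the first $b^k$ bins as the leaves of a complete $b$-ary tree. For each internal node and each $i<b$, take the union of its first $i$ children as a query. This family is laminar. Adding the single bins and the whole domain gives a hierarchy of height at most $k(b-1)+2\le h$. Since $\gamma_2$ does not increase on submatrices, it suffices to treat the original family on $b^k$ bins.

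Let $q$ be uniform. Give each of the $k$ depths total weight $1/k$, shared equally among its queries. Consider a cell $I$ of length $4^{-l}$, with $1\le l\le kd$, that is the first child of its parent $I'$. The cell $I'$ lies in one node of the $b$-ary tree at depth $\lfloor(l-1)/d\rfloor$. Every query of that node whose right endpoint lies in $I'\setminus I$ has $I\in\mathcal D_e$.

If the children of that node have length $\lambda$, there are $3|I|/\lambda$ such queries, and each has weight at least $\lambda/k$. Hence $p_I\ge3|I|/k$. The first children at each level have total length $1/4$, so
$$\Phi(p,q)\ge kd\cdot\tfrac14\sqrt{3/k}=\Omega\big(\sqrt{d\log n}\big).$$
Since $d=\Theta(\log(h/\log n))$, Theorem 3 completes the proof. ∎
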